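# The Power of Linear Satisfiability Preserving Assignments under Local Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura and Makino solve quadratic, Horn and q-Horn integer linear systems by encoding each constraint as a CNF and repeatedly reading off partial assignments from a convex cone. In this paper, we determine which fixed finite constraint languages over finite domains can be solved in this way. We consider local encodings, in which the CNF of a constraint depends only on its relation and on a bound $n$ on the number of variables. We show that every language of bounded width has such an encoding, with $O(n)$ Boolean variables and clauses per constraint, that is solved by simple linear autark assignments alone. Conversely, no other language is solved for all $n$ by any local encoding and any locally defined convex cones, even with unit propagation, if the procedure must succeed whichever vectors it picks. We also show that the size $O(n)$ is optimal in general for linear autark assignments with fixed weights. Finally, with no restriction on the size of the encoding, linear satisfiable assignments solve exactly the languages with symmetric polymorphisms of all arities.

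## 1 Introduction

A constraint language $\Gamma$ is a finite set of relations over a finite domain $D$. The constraint satisfaction problem CSP($\Gamma$) asks whether given variables can be assigned values in $D$ so that given constraints from $\Gamma$ all hold. Each such problem is polynomially solvable or NP-complete [8, 22]. A central tractable class consists of the languages of *bounded width* [10], whose unsatisfiable instances are all detected by local consistency. Barto and Kozik [3] proved that these are exactly the languages that cannot simulate linear equations over a finite field.

For the Boolean satisfiability problem (SAT), another source of tractability is known. A partial assignment is *autark* if it satisfies each clause that it touches [17]. Kullmann [13, 14] observed that the sign pattern of any solution to a certain homogeneous linear system is autark. Such *linear* autark assignments are found by linear programming, and they never need to be retracted. Together with unit propagation, they solve 2-SAT, Horn SAT and q-Horn SAT [13, 21]. Autark assignments for non-Boolean variables are studied in [15].

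Kimura and Makino [11] extended this idea to arbitrary polyhedral cones of satisfiability preserving assignments. To handle an integer linear system, they encode each inequality as a CNF, attach a cone to each CNF, and repeatedly take a nonzero vector from the intersection of the cones. This one procedure accounts for the tractability of quadratic, Horn and q-Horn systems. It is natural to ask which other problems it solves, if the encoding and the cones are chosen as well as possible.

Some restriction on the encoding is necessary, since an unrestricted encoder could solve the instance by itself. We keep the restriction satisfied by the encoding in [11] and by the usual direct, support and order encodings. Each variable is replaced by a block of Boolean variables, and each constraint by a CNF determined by its relation. The blocks and CNFs may also depend on an upper bound $n$ on the number of variables, but on nothing else about the instance.

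### The results in this paper

For a fixed constraint language $\Gamma$, we prove the following statements. Precise definitions are given in Section 2.

(1) If $\Gamma$ has bounded width, then it has a local encoding with $O(n)$ variables and clauses per constraint such that every satisfiable instance with at most $n$ variables is solved by repeatedly finding simple linear autark assignments, in any order.

(2) If $\Gamma$ does not have bounded width, then for large $n$ no local encoding of any size has this property. This remains true if unit propagation is added, and if each constraint uses an arbitrary convex cone that depends on its relation and its current partial assignment.

(3) For a three-element language of bounded width, the encoding in (1) needs $\Omega(n)$ Boolean variables for some constraint, even if the literals receive arbitrary fixed positive weights.

(4) Linear satisfiable assignments, which come from open cones, solve $\Gamma$ under local encodings of unrestricted size if and only if $\Gamma$ has symmetric polymorphisms of all arities.

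By (1) and (2), linear satisfiability preserving assignments have exactly the power of local consistency. Moreover, Kullmann's original cones already attain this power once the encoding is chosen properly. The constants in (1) depend on $\Gamma$ and grow quickly with $|D|$. Thus (1) does not replace the pseudo-polynomial bounds of [11], where the domain is part of the input.

Petke and Jeavons [18] showed that the order encoding maps several particular tractable languages into tractable classes of SAT. Bounded width is also known to describe the power of several proof systems [1] and of the Sherali–Adams hierarchy [19]. Those methods derive consequences of the constraints, whereas autark assignments only delete clauses. Note also that the obvious Horn encoding of a consistency algorithm is not local, because it has Boolean variables for pairs or larger sets of CSP variables.

The proof of (1) rests on the theorem of Barto and Kozik on weak Prague instances [4]. We use two ideas from Brady's notes [7]. The first is that a fractional solution in which different sets of values have different probabilities certifies satisfiability. The second is that Ramsey's theorem reduces this certificate to an ordering of the sets. Our contribution to (1) is a CNF in which such a certificate is built by autark assignments. The proofs of (2) and (3) transfer steps from a satisfiable instance to an unsatisfiable one by convexity.

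## 2 Constraint satisfaction problem and linear schemes

In this section, we define the procedures under study, state the main theorem, and collect the known results that we need.

We write $[r]=\{1,\dots,r\}$. An instance $I=(V,D,F)$ of CSP($\Gamma$) has a set $F$ of constraints $C=R(x_1,\dots,x_r)$, where $R=R_C\in\Gamma$ and $x_1,\dots,x_r\in V$. We assume that $\Gamma$ is closed under identification of coordinates, which does not change the problem. We may then require the variables of each constraint to be distinct. We also assume that every variable occurs in some constraint.

For a CNF $\varphi$, let $M_\varphi$ be its clause–variable matrix, with entry $1$ for a positive occurrence, $-1$ for a negative occurrence, and $0$ otherwise. As in [11], $\mathcal Q(M_\varphi)$ is the set of real matrices with the sign pattern of $M_\varphi$. The set $\mathcal Q_0(M_\varphi)$ is obtained by also allowing entries to become zero, as long as no row vanishes. We write $M_c$ for the row of $M$ that belongs to a clause $c$.

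A real vector $y$ defines a partial assignment: positive coordinates are set to $1$, negative ones to $0$, and the others are left unassigned. A vector or partial assignment *touches* a clause if it assigns one of its variables. If $M\in\mathcal Q(M_\varphi)$, $M_cy\ge0$ and $y$ touches $c$, then $y$ makes a literal of $c$ true. A partial assignment is *satisfiable* if it makes a literal of every clause true.

**Definition 1.** *A* local encoding *$E$ of $\Gamma$ consists of a finite set $W$ and, for each $r$-ary $R\in\Gamma$, a CNF $\psi_R$ on the variables $([r]\times W)\cup Z_R$, where $Z_R$ is a finite set of auxiliary variables.*

*The* gadget *of a constraint $C=R(x_1,\dots,x_r)$ is the copy of $\psi_R$ in which $(j,w)$ is renamed $(x_j,w)$ and $z\in Z_R$ is renamed $(C,z)$. The CNF $E(I)$ is the conjunction of the gadgets of $I$. The encoding is* $n$-correct *if, for all $I$ with at most $n$ variables, $I$ is satisfiable if and only if $E(I)$ is.*

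For a vector or partial assignment $y$ on the variables of $E(I)$, we write $y|_C$ for its restriction to the gadget of $C$.

**Definition 2.** *A* linear scheme *is a local encoding together with a convex cone $K(R,\alpha)$ for each $R\in\Gamma$ and each partial assignment $\alpha$ to the variables of $\psi_R$. The vectors in $K(R,\alpha)$ are indexed by these variables and vanish on those assigned by $\alpha$.*

*A* linear step *from a partial assignment $\alpha$ for $E(I)$ picks $y\ne0$ with $y|_C\in K(R_C,\alpha|_C)$ for all $C$, and extends $\alpha$ by the assignment defined by $y$. A scheme may also allow* unit steps*. Such a step makes an unassigned literal true when all other literals of some clause containing it are false. A* run *is a maximal sequence of steps from the empty assignment.*

*The scheme* solves $\Gamma$ up to $n$ *if its encoding is $n$-correct and, for every satisfiable instance with at most $n$ variables, every run ends in a satisfiable assignment.*

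Such a scheme decides an instance by a single run. Each of its steps is automatically satisfiability preserving. We do not require the steps to be autark or locally fixable.

**Example 1.** *Choose $M_R\in\mathcal Q(M_{\psi_R})$ for each $R$. Define $K(R,\alpha)$ by the inequalities $(M_R)_cy\ge0$ for the clauses $c$ not touched by $\alpha$, and allow no unit steps. We call the result an* autark scheme*, and a* simple autark scheme *if $M_R=M_{\psi_R}$ for all $R$. A run of a simple autark scheme repeatedly finds a non-trivial simple linear autark assignment and deletes the touched clauses. These are the cones used in Section 5 of [11].*

Our main result is the following.

**Theorem 1.** *For a finite constraint language $\Gamma$ over a finite domain, the following are equivalent.*

(i) *$\Gamma$ has bounded width.*

(ii) *For every $n$, some simple autark scheme solves $\Gamma$ up to $n$. Its gadgets have $O(n)$ variables and $O(n)$ clauses of bounded length, and can be constructed in time polynomial in $n$.*

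(iii) *For every $n$, some linear scheme solves $\Gamma$ up to $n$.*

Clearly (ii) implies (iii). We prove that (i) implies (ii) in Section 3, and that (iii) implies (i) in Section 4.

Let $M\in\mathcal Q(M_\varphi)$. We call $y^1,\dots,y^\kappa$ a *clearing sequence* if every clause is touched by some $y^h$, and $M_cy^h\ge0$ holds whenever $c$ is touched by none of $y^1,\dots,y^{h-1}$. The vectors of a successful run of an autark scheme form a clearing sequence. The converse is the familiar confluence of autarky reduction [14].

**Lemma 1.** *For an autark scheme, if $E(I)$ has a clearing sequence, then every run on $E(I)$ ends in a satisfiable assignment.*

*Proof.* Throughout a run, all touched clauses are satisfied. Suppose that the set $\varphi'$ of untouched clauses is nonempty, and take the first $y^h$ that touches a clause of $\varphi'$. It satisfies the inequalities of all clauses in $\varphi'$. Setting its already assigned coordinates to zero does not affect these clauses, and gives a further step. □

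### 2.1 Known results on bounded width

For a finite set $L$, a map $f:D^L\to D$ is a *polymorphism* of $\Gamma$ if every relation in $\Gamma$ is closed under coordinatewise application of $f$. For $\pi:L\to L'$, the *minor* $f^\pi:D^{L'}\to D$ is given by $f^\pi(g)=f(g\circ\pi)$. An operation is a *weak near-unanimity* (WNU) operation if
$$f(b,a,\dots,a)=f(a,b,a,\dots,a)=\dots=f(a,\dots,a,b)$$
for all $a,b$. It is *idempotent* if $f(a,\dots,a)=a$ for all $a$.

The following characterization is due to Barto and Kozik [3], combined with [6, 12]; see the survey [5].

**Proposition 1.** *The following are equivalent.*

(i) *$\Gamma$ has bounded width.*

(ii) *$\Gamma$ has WNU polymorphisms of all arities at least $3$.*

(iii) *There is no prime $p$ and map $\xi$ that sends each polymorphism $f:D^L\to D$ to a vector $\xi(f)\in\mathbb Z_p^L$ with coordinate sum $1$, in such a way that $\xi(f^\pi)(\lambda')=\sum_{\lambda\in\pi^{-1}(\lambda')}\xi(f)(\lambda)$ for all $f$, $\pi$ and $\lambda'$.*

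**Example 2.** *For $q\ge3$, take $p_1,\dots,p_q\in(1,2)$ linearly independent over $\mathbb Q$, and define an operation on $\{-1,0,1\}$ by*
$$f_q(a_1,\dots,a_q)=\operatorname{sgn}\Big(\sum_i p_ia_i\Big).\tag{1}$$
*This is a WNU operation, and it vanishes only if all $a_i$ do. It preserves $x+y\ge0$ and $x+y\le0$. It also preserves $x+y+z\ge1$, because if one of three numbers in $[-1,1]$ with sum at least $1$ is negative, then the other two are positive. Hence Theorem 1 (ii) applies to all integer linear systems over $\{-1,0,1\}$ built from these inequalities, although such systems need not be q-Horn.*

Next, consider a finite simple graph with a nonempty set $P_v$ at each vertex. Each edge carries a relation $P_{uv}\subseteq P_u\times P_v$, with $P_{vu}=P_{uv}^{-1}$. For a walk $p$ from $v$ and $A\subseteq P_v$, let $A+p$ be the image of $A$ under the relations along $p$. Let $-p$ be the reverse walk. These data form a *weak Prague instance* if the following hold for all $v$, all $A\subseteq P_v$, and all closed walks $p,q$ at $v$.

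(P1) Each $P_{uv}$ projects onto $P_u$ and onto $P_v$.

(P2) $A+p=A$ implies $A-p=A$.

(P3) $A+p+q=A$ implies $A+p=A$.

**Proposition 2 ([4]).** *Let $\mathbf A$ be a finite idempotent algebra with WNU operations of all arities at least $3$. For every weak Prague instance whose sets $P_v$ are subsets of $\mathbf A$, there is a map $s$ from the vertices to $\mathbf A$ such that, for every edge $uv$, the pair $(s(u),s(v))$ lies in the subalgebra of $\mathbf A^2$ generated by $P_{uv}$.*

## 3 Simple linear autark assignments for languages of bounded width

In this section, we assume that $\Gamma$ has bounded width and prove Theorem 1 (ii).

We first pass to the core. Let $D_0$ be the image of a unary polymorphism with smallest image, and replace each $r$-ary relation $R$ by $R\cap D_0^r$. This does not change the satisfiability of any instance, and the new language has idempotent WNU polymorphisms of all arities at least $3$ (see [5]). We may therefore assume that $\Gamma$ itself has such polymorphisms. Let $\mathbf D$ be the algebra on $D$ with these operations.

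### 3.1 Rankings

A *ranking* on a finite set $X$ is a pair $(S,\prec)$, where $\emptyset\ne S\subseteq X$ and $\prec$ is a linear order on the subsets of $S$ that extends proper inclusion.

Let $(T,\prec)$ be a ranking on a relation $R$, and let $\pi_j:T\to D$ be the $j$th coordinate map. The $j$th *projection* of $(T,\prec)$ is the ranking on $D$ with underlying set $\pi_j(T)$, in which $A$ precedes $B$ if and only if $\pi_j^{-1}(A)\prec\pi_j^{-1}(B)$.

The next lemma is a variant of Brady's theorem on vague solutions [7]. We include a proof of the form that we need.

**Lemma 2.** *There is a map $\rho$ from rankings on $D$ to $D$ with the following property. If $\omega_1,\dots,\omega_r$ are the projections of a ranking on $R\in\Gamma$, then $(\rho(\omega_1),\dots,\rho(\omega_r))\in R$.*

*Proof.* Let $k$ be the largest arity in $\Gamma$, and let $N$ be large. A *scale* on $X$ is a pair $(S,w)$, where $\emptyset\ne S\subseteq X$ and $w:2^S\to[N]$ is injective and increasing with respect to inclusion. The $j$th projection of a scale $(T,w)$ on $R$ is the scale $(\pi_j(T),\,A\mapsto w(\pi_j^{-1}(A)))$ on $D$.

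We form a bipartite graph. On one side we put a vertex for each scale $(S,w)$ on $D$, with the set $S$. On the other side we put a vertex for each $R\in\Gamma$ and each scale $(T,w)$ on $R$, with the set $T$. The latter vertex is joined to its $j$th projection by the relation $\{(t,t_j)\mid t\in T\}$. If two projections $j,j'$ give the same vertex, then injectivity of $w$ shows that $\pi_j=\pi_{j'}$ on $T$. Hence each edge has a well-defined relation, and (P1) holds.

Consider how $w$ changes when a subset is moved along an edge. A move from $A\subseteq S$ to $\pi_j^{-1}(A)$ preserves the value, and the reverse move returns $A$. A move from $X\subseteq T$ to $\pi_j(X)$ changes the value from $w(X)$ to $w(\pi_j^{-1}(\pi_j(X)))\ge w(X)$. Equality holds only if the reverse move returns $X$.

Thus values never decrease. If $A+p=A$, then the value is constant along $p$, so every move is reversible, which gives (P2). If $A+p+q=A$, then $A$ and $A+p$ have the same value at the same vertex, which gives (P3).

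Regard $D$ and all relations as subsets of $D^k$ by repeating the last entry, and apply Proposition 2 to $\mathbf D^k$. The set $\{(t,t_j)\mid t\in R\}$ is closed under the operations. Hence we obtain a map $s$ from scales on $D$ to $D$ that sends the projections of every scale on $R$ to a tuple of $R$. On isolated vertices we define $s$ arbitrarily.

For a ranking $\omega=(S,\prec)$ on $D$ and a set $Y\subseteq[N]$ of size $2^{|S|}$, let $w$ be the order-preserving bijection from $2^S$ to $Y$. Color $Y$ by $s(S,w)$. This gives one coloring for each $\omega$. By Ramsey's theorem, if $N$ is large enough, some $H\subseteq[N]$ of size $2^{|D|^k}$ is homogeneous for all these colorings. Let $\rho(\omega)$ be the color for $\omega$ on $H$. Every ranking on $R$ is induced by a scale with values in $H$, and the projections of this scale also have values in $H$. This proves the lemma. □

### 3.2 The encoding

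Let $\ell=n|D|+1$. The block $W$ contains two kinds of variables.

- For $i\in[\ell]$ and $a\in D$, the variable $u^i_a$ means that the value $a$ is still available at level $i$.
- For $i\in[\ell-1]$, there is one variable for each unordered pair of distinct sets $A,B\subseteq D$. Its two literals are denoted by $c^i_{A,B}$ and $c^i_{B,A}$. The first means that $A$ precedes $B$ at level $i$.

We indicate the coordinate $j$, or the CSP variable $x$, by an additional first subscript.

Fix an $r$-ary relation $R\in\Gamma$. A *box* is a product $P=S_1\times\dots\times S_r$ of nonempty subsets of $D$. For $A\subseteq S_j$, put
$$P[j,A]=\{t\in R\cap P\mid t_j\in A\},\qquad g^i_P=\bigvee_{j\in[r]}\ \bigvee_{a\in D\setminus S_j}u^i_{j,a}.$$
A *cycle* of $P$ is a sequence $(j_h,A_h,B_h)$, $h=1,\dots,q$, with $q\ge1$, that satisfies the following conditions. The sets $A_h$ and $B_h$ are distinct subsets of $S_{j_h}$, the pairs $(j_h,\{A_h,B_h\})$ are distinct, and
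$$P[j_h,B_h]\subseteq P[j_{h+1},A_{h+1}]\tag{2}$$
holds for all $h$, with indices taken modulo $q$.

The CNF $\psi_R$ has no auxiliary variables. It consists of the following clauses, where $i\in[\ell-1]$ and $P$ ranges over all boxes:
$$\bigvee_{a\in D}u^\ell_{j,a}\qquad(j\in[r]),\tag{3}$$
$$\overline u^{\,i+1}_{j,a}\vee u^i_{j,a}\qquad(j\in[r],\ a\in D),\tag{4}$$
$$\overline u^{\,i+1}_{j,a}\vee g^i_P\qquad(j\in[r],\ a\in S_j,\ P[j,\{a\}]=\emptyset),\tag{5}$$
$$\overline u^{\,i+1}_{j_1,a}\vee g^i_P\vee\bigvee_{h=1}^q c^i_{j_h,B_h,A_h}\qquad(\text{each cycle of }P,\ a\in A_1\triangle B_1).\tag{6}$$
Here $\triangle$ denotes symmetric difference. No variable occurs twice in a clause. The number of boxes and the number and lengths of cycles depend only on $\Gamma$, so the size bounds in Theorem 1 (ii) hold. We denote this encoding by $E_n$.

**Lemma 3.** *If $I$ has at most $n$ variables and $E_n(I)$ is satisfiable, then $I$ is satisfiable.*

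*Proof.* Fix a full assignment satisfying $E_n(I)$, and let $S^i_x=\{a\mid u^i_{x,a}=1\}$. By (3) and (4), we have $S^1_x\supseteq\dots\supseteq S^\ell_x\ne\emptyset$. Since $\sum_x|S^i_x|\le n|D|<\ell$, there is a level $i$ such that $S^i_x=S^{i+1}_x$ for all $x$. Call this set $S_x$. For distinct $A,B\subseteq S_x$, write $A\prec_xB$ if $c^i_{x,A,B}$ is true.

Take a constraint $R(x_1,\dots,x_r)$, and let $P=\prod_jS_{x_j}$ and $T=R\cap P$. Then $g^i_P$ is false, and $u^{i+1}_{x_j,a}$ is true for all $a\in S_{x_j}$. By (5), $T$ projects onto each $S_{x_j}$.

Define a directed graph on the subsets of $T$. It has an arc from $X$ to $Y$ whenever $X\subsetneq Y$. It also has an arc from $P[j,A]$ to $P[j,B]$, labeled $(j,A,B)$, whenever $A\prec_{x_j}B$.

We claim that this graph is acyclic. Otherwise, take a simple directed cycle. It contains a labeled arc. Its labels, listed in order, satisfy (2). The pairs $(j,\{A,B\})$ among them are distinct, since each such pair yields exactly one arc. Thus the labels form a cycle of $P$. All literals of a corresponding clause (6) are false, which is a contradiction.

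A topological order of the graph is therefore a ranking on $R$, and its $j$th projection is $(S_{x_j},\prec_{x_j})$. In particular, each $(S_x,\prec_x)$ is a ranking on $D$. By Lemma 2, $x\mapsto\rho(S_x,\prec_x)$ is a solution of $I$. □

**Lemma 4.** *If $I$ is satisfiable, then $\varphi=E_n(I)$ has a clearing sequence for $M_\varphi$.*

*Proof.* Let $s$ be a solution of $I$, and write $\mathbf 1_A$ for the indicator function of $A$. We give a negative literal the negative of the value of its variable. Then $(M_\varphi)_cy$ is the sum of the values of the literals in $c$. Define the following vectors, whose unspecified coordinates are zero.

- $y^i$ has value $1$ on $u^i_{x,s(x)}$ for every $x$.
- $z^i$ has value $\mathbf 1_B(s(x))-\mathbf 1_A(s(x))$ on every literal $c^i_{x,A,B}$. This is well defined, since exchanging $A$ and $B$ changes the sign.
- $y^*$ has value $-L^i$ on every $u^i_{x,a}$, where $L$ is the largest length of a clause.

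We show that
$$y^1,\ z^1,\ y^2,\ z^2,\ \dots,\ z^{\ell-1},\ y^\ell,\ y^*$$
is a clearing sequence. Consider the gadget of a constraint $R(x_1,\dots,x_r)$, and put $t=(s(x_1),\dots,s(x_r))\in R$. Note that $y^i$ touches $g^i_P$ whenever $t\notin P$.

The vector $z^i$ touches only clauses (6) with index $i$. If such a clause has not been touched earlier, then $t\in R\cap P$. By (2), its sum under $z^i$ is
$$\sum_{h}\big(\mathbf 1_{A_h}(t_{j_h})-\mathbf 1_{B_h}(t_{j_h})\big)=\sum_h\big(\mathbf 1_{P[j_{h+1},A_{h+1}]}(t)-\mathbf 1_{P[j_h,B_h]}(t)\big)\ge0.$$

The variables assigned by $y^1$ occur only positively. For $y^{i+1}$, it suffices to show that each clause containing $\overline u^{\,i+1}_{j,t_j}$ has been touched earlier.

- A clause (4) of this kind contains $u^i_{j,t_j}$, so $y^i$ touches it.
- For a clause (5), we have $P[j,\{t_j\}]=\emptyset$. Hence $t\notin P$, and $y^i$ touches it.
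- For a clause (6), we have $j=j_1$ and $t_j\in A_1\triangle B_1$. Hence $z^i$ is nonzero on $c^i_{j_1,B_1,A_1}$.

Finally, $y^\ell$ touches all clauses (3). Each other clause has exactly one negative $u$-literal, say of level $i+1$, and fewer than $L$ positive $u$-literals, all of level $i$. Its sum under $y^*$ is therefore positive, and $y^*$ touches it. □

By Lemmas 1, 3 and 4, $E_n$ is $n$-correct and its simple autark scheme solves $\Gamma$ up to $n$. This proves that (i) implies (ii) in Theorem 1.

We note that a run has $O(n^2)$ steps, each of which is found by linear programming. The proof of Lemma 3 converts its result into a solution of $I$ in polynomial time, since $\rho$ is a fixed finite table.

## 4 Linear schemes for languages without bounded width

In this section, we prove that (iii) implies (i) in Theorem 1.

A *fractional solution* $\mu$ of an instance $U$ consists of probability distributions $\mu_x$ on $D$ and $\mu_C$ on $R_C$ such that the marginal of $\mu_C$ at each variable $x$ of $C$ is $\mu_x$. In other words, it is a feasible point of the basic LP relaxation.

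A *selection* $T$ assigns a nonempty set $T_C\subseteq R_C$ to each constraint $C$. We say that $\mu$ is *supported in* $T$ if each $\mu_C$ is supported in $T_C$. A selection $T'$ is *pinned in* $T$ if, for all $C$ and $t\in T'_C$, some fractional solution supported in $T$ has $\mu_C(t)=1$. This is the condition tested by the constraint-wise LP propagation of Ciardo and Živný [9].

For a selection $T$, let $U^T$ be the instance with the constraints
$$(C,t)=R\big((x_1,t_1),\dots,(x_r,t_r)\big)\qquad(C=R(x_1,\dots,x_r),\ t\in T_C).$$
It has at most $|D|$ times as many variables as $U$. It is always satisfiable, by $(x,a)\mapsto a$.

Each Boolean variable of $E(U^T)$ is a copy of a Boolean variable of $E(U)$. The *lift* of a vector or partial assignment for $E(U)$ gives every copy the value of its original.

In the other direction, let $y'$ be a vector for $E(U^T)$, and let $\mu$ be a fractional solution supported in $T$. Define a vector $\mu*y'$ for $E(U)$ by
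$$(\mu*y')_{(x,w)}=\sum_a\mu_x(a)\,y'_{((x,a),w)},\qquad(\mu*y')_{(C,z)}=\sum_{t}\mu_C(t)\,y'_{((C,t),z)},$$
where the sums range over the supports. The marginal conditions give
$$(\mu*y')|_C=\sum_{t\in T_C}\mu_C(t)\,y'|_{(C,t)}.\tag{7}$$

**Lemma 5.** *Suppose that a linear scheme solves $\Gamma$ up to $n$. If an instance $U$ with at most $n/|D|$ variables has a selection $T$ that is pinned in itself, then $U$ is satisfiable.*

*Proof.* Suppose not. Then $E(U)$ is unsatisfiable. Call a partial assignment for $E(U)$ *reachable* if its lift can be reached by steps of the scheme on $E(U^T)$. The empty assignment is reachable. Take a maximal reachable $\alpha$, with lift $\hat\alpha$.

We have $\hat\alpha|_{(C,t)}=\alpha|_C$, and each $T_C$ is nonempty. Hence $\hat\alpha$ is not a satisfiable assignment. Since $U^T$ is satisfiable and has at most $n$ variables, a further step from $\hat\alpha$ exists.

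Suppose that it is a linear step with vector $y'$. Choose $(C_0,t_0)$ with $y'|_{(C_0,t_0)}\ne0$. Choose $\mu$ supported in $T$ with $\mu_{C_0}(t_0)=1$, and let $y=\mu*y'$. By (7), we have $y\ne0$. By (7) and convexity, we have $y|_C\in K(R_C,\alpha|_C)$ for all $C$. Thus the lift of $y$ is also a linear step from $\hat\alpha$. The extension of $\alpha$ by $y$ is then reachable, contradicting maximality.

Suppose instead that it is a unit step, on a clause in the gadget of $(C,t)$. The corresponding clause in the gadget of $C$ has one unassigned literal $\theta$, and its other literals are false.

Every copy of the variable of $\theta$ belongs to the gadget of some $(C,t')$. This is clear for an auxiliary variable. For a variable $(x,w)$, let $(x,a)$ be a variable of $U^T$. Since $T$ is pinned in itself, some $\mu$ supported in $T$ has $\mu_x(a)=1$. Hence some $t'\in T_C$ assigns $a$ to $x$.

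It follows that all copies of $\theta$ can be made true by successive unit steps. This again contradicts maximality. □

The unsatisfiable instance that we need comes from Tseitin's system of equations [20] on the complete graph $K_4$.

**Lemma 6.** *If $\Gamma$ does not have bounded width, then some unsatisfiable instance has a selection that is pinned in itself.*

*Proof.* By Proposition 1, there are a prime $p$ and a map $\xi$ as described there. Orient the edges of $K_4$ arbitrarily. Let $b_v=1$ for one vertex and $b_v=0$ for the others. Let $L_v$ be the set of maps $\lambda$ from the three edges at $v$ to $\mathbb Z_p$ such that
$$\sum_{e\text{ leaves }v}\lambda(e)-\sum_{e\text{ enters }v}\lambda(e)=b_v.\tag{8}$$
Write $\pi_{v,e}(\lambda)=\lambda(e)$.

The instance $U$ has a variable $(v,g)$ for each $g\in D^{L_v}$. For each edge $e=vv'$ and each $h\in D^{\mathbb Z_p}$, we identify $(v,h\circ\pi_{v,e})$ with $(v',h\circ\pi_{v',e})$. The values of any two edges at $v$ can be chosen freely in $L_v$, so a non-constant $g$ factors through at most one $\pi_{v,e}$. Consequently, no two variables with the same $v$ are identified.

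For each $v$, each $R\in\Gamma$ and all distinct $g_1,\dots,g_r\in D^{L_v}$ such that
$$T_C:=\{(g_1(\lambda),\dots,g_r(\lambda))\mid\lambda\in L_v\}\subseteq R,$$
we include the constraint $C=R((v,g_1),\dots,(v,g_r))$. A constraint that arises at two vertices involves only functions of the edge between them, so neither $T_C$ nor the distribution $\mu_C$ below depends on which vertex is used. Variables that occur in no constraint are dropped.

Suppose that $U$ has a solution, and extend it arbitrarily to the dropped variables. It defines maps $f_v:D^{L_v}\to D$. They are polymorphisms, since $\Gamma$ is closed under identification of coordinates. For $e=vv'$, we have $f_v^{\pi_{v,e}}=f_{v'}^{\pi_{v',e}}$. Hence
$$z(e)=\sum_{\lambda\in L_v}\xi(f_v)(\lambda)\,\lambda(e)$$
is the same for both ends $v$ of $e$. The coefficients sum to $1$, so $z$ satisfies (8) at all four vertices. Adding these equations gives $0=1$. Thus $U$ is unsatisfiable.

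Now take a constraint at $v$, and a tuple in its selected set, given by $\lambda_0\in L_v$. At $v$, use the point mass on $\lambda_0$. At each $v'\ne v$, use the uniform distribution on those $\lambda\in L_{v'}$ that agree with $\lambda_0$ on the edge $vv'$. The two ends of an edge at $v$ induce the same point mass on that edge. The two ends of any other edge both induce the uniform distribution. Therefore the distributions of $g(\lambda)$ and of $(g_1(\lambda),\dots,g_r(\lambda))$ form a fractional solution. It is supported in $T$ and gives probability $1$ to the chosen tuple. □

Let $U$ be the instance in Lemma 6. By Lemma 5, no linear scheme solves $\Gamma$ up to $n$ once $n$ is at least $|D|$ times the number of variables of $U$. This completes the proof of Theorem 1.

We remark that the argument uses no complexity assumption. It also does not require the cones to be polyhedral or efficiently described.

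## 5 The size of local encodings

In this section, we show that the dependence on $n$ in Theorem 1 (ii) cannot be improved in general.

Let $\Gamma_0$ be the language over $\{-1,0,1\}$ obtained by closing the relations $\{0\}$, $\{-1,1\}$ and
$$Q^{+}=\{(z,x,y)\mid z\ne0\text{ or }x=y\},\qquad Q^{-}=\{(z,x,y)\mid z\ne0\text{ or }x=-y\}$$
under identification of coordinates. The operations (1) are odd and vanish only at the zero tuple, so they preserve these relations. By Proposition 1, $\Gamma_0$ has bounded width.

**Theorem 2.** *If an autark scheme solves $\Gamma_0$ up to $n\ge12$, then one of its gadgets has at least $(\lfloor n/2\rfloor-1)/176$ variables.*

*Proof.* Let $m=\lfloor n/2\rfloor-1$. The instance $U$ has variables $x_i,y_i$ for $i=0,\dots,m$, which we call *layer* $i$. Its constraints are
$$x_0=0,\quad y_0=0,\quad x_m\ne0,\qquad Q^-(x_{i-1},x_i,y_i),\quad Q^+(y_{i-1},x_i,y_i)\quad(i\in[m]).$$
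The last two constraints *belong to* layer $i$, and their first variable is their *control*. By induction, a solution would be zero on all layers. Hence $U$ is unsatisfiable.

For $2h<m$, let $T^h$ select the tuples that are zero on layers $0,\dots,2h$ and nonzero on $x_m$. We claim that $T^{h+1}$ is pinned in $T^h$ if $2h+2<m$.

Call a variable *uniform* if its marginal is uniform on $\{-1,1\}$. If $x_i,y_i$ are both zero or both uniform, then they can be coupled to be equal, and also to be opposite. In that case both constraints of layer $i$ admit a distribution with the given marginals. A constraint with a uniform control always admits one, namely the product distribution.

Let $t\in T^{h+1}_C$. If all variables of $C$ lie in layers at most $2h+2$, then $t$ is zero. We make these layers zero and all other variables uniform.

Otherwise, the last layer $i$ met by $C$ is at least $2h+3$. We fix the variables of $C$ to $t$, make layers $0,\dots,2h$ zero, and make all other variables uniform. Each layer other than $i-1$ and $i$ is then entirely zero or entirely uniform. Each ternary constraint other than $C$ in layers $i-1$ and $i$ has a uniform control. The unary constraints hold as well. This proves the claim.

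Let every gadget have at most $g$ variables. Reducing the layer indices of $U$ modulo $2$ gives an instance $\bar U$ with four variables, four ternary constraints and three unary constraints. Let $J=\bar U^{T}$, where $T$ selects all tuples. Since $|Q^\pm|=21$, the satisfiable instance $J$ has $12$ variables and $88$ constraints. A run on $E(J)$ therefore gives a clearing sequence of length $\kappa\le88g$.

Let $U'$ be the instance obtained from $U$ by selecting all tuples. Each gadget of $U'$ maps to a gadget of $J$ under reduction of the indices. Copying values along this map gives a clearing sequence $v^1,\dots,v^\kappa$ for $E(U')$.

Suppose that $2\kappa<m$. We construct a clearing sequence for $E(U)$ in $\kappa$ stages, maintaining the following invariant after stage $h$:

*If $t\in T^h_C$ and a clause in the gadget of $(C,t)$ is touched by one of $v^1,\dots,v^h$, then the corresponding clause in the gadget of $C$ has been touched.*

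This is vacuous for $h=0$. In stage $h+1$, for each $C$ and $t\in T^{h+1}_C$, take $\mu$ supported in $T^h$ with $\mu_C(t)=1$, and append $\mu*v^{h+1}$.

Consider an untouched clause in the gadget of any $C'$. By the invariant, its copies for all $t'\in T^h_{C'}$ are untouched by $v^1,\dots,v^h$. Hence $v^{h+1}$ satisfies their inequalities, and by (7) the appended vector satisfies the inequality of the clause. Moreover, the appended vector agrees on the gadget of $C$ with $v^{h+1}|_{(C,t)}$. Since $T^{h+1}_C\subseteq T^h_C$, the invariant is preserved.

All sets $T^\kappa_C$ are nonempty, so every clause has been touched after stage $\kappa$. By Lemma 1, $E(U)$ is satisfiable, which contradicts $n$-correctness. Therefore $m\le2\kappa\le176g$. □

## 6 Linear satisfiable assignments

In this section, we treat the open cones of [11]. Given matrices $M_R\in\mathcal Q_0(M_{\psi_R})$, let $K_\gg(I)$ be the set of vectors $y$ such that all entries of $M_{R_C}\,y|_C$ are positive, for every constraint $C$. Each such $y$ defines a satisfiable assignment of $E(I)$ in a single step.

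An operation is *symmetric* if it is invariant under all permutations of its arguments. It is known [2, 16] that $\Gamma$ has symmetric polymorphisms of all arities if and only if every instance with a fractional solution is satisfiable.

**Theorem 3.** *For a finite constraint language $\Gamma$ over a finite domain, the following are equivalent.*

(i) *$\Gamma$ has symmetric polymorphisms of all arities.*

(ii) *For every $n$, there are an $n$-correct local encoding and matrices $M_R\in\mathcal Q_0(M_{\psi_R})$ such that $K_\gg(I)\ne\emptyset$ for all satisfiable $I$ with at most $n$ variables.*

*Proof.* Assume (ii), and let $U$ have a fractional solution $\mu$. Let $T$ select all tuples, and take $n$ to be $|D|$ times the number of variables of $U$. There is a vector $y'\in K_\gg(U^T)$, and (7) gives $\mu*y'\in K_\gg(U)$. Hence $E(U)$ is satisfiable, and so is $U$. This proves (i).

Assume (i), and fix $n$. Up to renaming, there are finitely many unsatisfiable instances with at most $n$ variables, and none has a fractional solution. By compactness, there is an integer $N$ with the following property. For any such instance and any distributions $\mu_C$ on its relations, two marginals at a common variable differ by more than $1/N$ at some value.

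Let $W=D\times\{0,1/N,\dots,1\}$. For $t\in R$, let $v(t)$ have the value $\mathbf 1_{\{a\}}(t_j)-\theta$ at $(j,a,\theta)$. Put a nonempty clause into $\psi_R$ whenever some row vector with its sign pattern is positive on $v(t)$ for all $t\in R$. Use such a vector as the row of $M_R$ for this clause. For a solution of $I$, the vectors $v(t)$ of its tuples combine into an element of $K_\gg(I)$.

Conversely, let $I$ have at most $n$ variables, and let a full assignment $\sigma$ satisfy $E(I)$. No $R_C$ is empty, since its gadget would contain all nonempty clauses.

For each $C$, the closed orthant of $\sigma|_C$ meets the convex hull of $\{v(t)\mid t\in R_C\}$. Otherwise, some linear functional would be positive on the hull and nonpositive on the orthant. Its sign pattern would be a clause of $\psi_{R_C}$ falsified by $\sigma$.

A point of the intersection gives a distribution $\mu_C$. Its marginal probability of $x=a$ is at least $\theta$ if $\sigma(x,a,\theta)=1$, and at most $\theta$ otherwise. Thus no multiple of $1/N$ lies strictly between the probabilities that two constraints give to $x=a$, and they differ by at most $1/N$. By the choice of $N$, the instance $I$ is satisfiable. □

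Here we claim no polynomial bound on the size of the encoding.

Theorems 1 and 3 separate the two kinds of cones in [11]. For example, 2-SAT has bounded width but no symmetric binary polymorphism. Hence it is solved by linear autark assignments, but for large $n$ no local encoding makes it solvable by linear satisfiable assignments.

Finally, we leave open which languages are solved by a single autark scheme for all $n$ simultaneously. By Theorems 1 and 2, they form a proper subclass of the languages of bounded width.

## References

[1] A. Atserias and J. Ochremiak. Proof complexity meets algebra. *ACM Transactions on Computational Logic*, **20** (2019).

[2] L. Barto, J. Bulín, A. Krokhin, and J. Opršal. Algebraic approach to promise constraint satisfaction. *Journal of the ACM*, **68** (2021).

[3] L. Barto and M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *Journal of the ACM*, **61** (2014).

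[4] L. Barto and M. Kozik. Robustly solvable constraint satisfaction problems. *SIAM Journal on Computing*, **45** (2016), pp. 1646–1669.

[5] L. Barto, A. Krokhin, and R. Willard. Polymorphisms, and how to use them. In *The Constraint Satisfaction Problem: Complexity and Approximability*, Dagstuhl Follow-Ups 7, 2017, pp. 1–44.

[6] L. Barto, J. Opršal, and M. Pinsker. The wonderland of reflections. *Israel Journal of Mathematics*, **223** (2018), pp. 363–398.

[7] Z. Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.

[8] A. A. Bulatov. A dichotomy theorem for nonuniform CSPs. *Proceedings of FOCS*, 2017, pp. 319–330.

[9] L. Ciardo and S. Živný. CLAP: A new algorithm for promise CSPs. *SIAM Journal on Computing*, **52** (2023), pp. 1–37.

[10] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing*, **28** (1998), pp. 57–104.

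[11] K. Kimura and K. Makino. Satisfiability preserving assignments and their local and linear forms. Technical Report METR 2014–34, University of Tokyo, 2014.

[12] M. Kozik, A. Krokhin, M. Valeriote, and R. Willard. Characterizations of several Maltsev conditions. *Algebra Universalis*, **73** (2015), pp. 205–224.

[13] O. Kullmann. Investigations on autark assignments. *Discrete Applied Mathematics*, **107** (2000), pp. 99–137.

[14] O. Kullmann. Lean clause-sets: Generalizations of minimally unsatisfiable clause-sets. *Discrete Applied Mathematics*, **130** (2003), pp. 209–249.

[15] O. Kullmann. Constraint satisfaction problems in clausal form. arXiv:1103.3693, 2011.

[16] G. Kun, R. O'Donnell, S. Tamaki, Y. Yoshida, and Y. Zhou. Linear programming, width-1 CSPs, and robust satisfaction. *Proceedings of ITCS*, 2012, pp. 484–495.

[17] B. Monien and E. Speckenmeyer. Solving satisfiability in less than $2^n$ steps. *Discrete Applied Mathematics*, **10** (1985), pp. 287–295.

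[18] J. Petke and P. Jeavons. The order encoding: From tractable CSP to tractable SAT. *Proceedings of SAT*, 2011.

[19] J. Thapper and S. Živný. The power of Sherali–Adams relaxations for general-valued CSPs. *SIAM Journal on Computing*, **46** (2017), pp. 1241–1279.

[20] G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

[21] H. van Maaren. A short note on some tractable cases of the satisfiability problem. *Information and Computation*, **158** (2000), pp. 125–130.

[22] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, **67** (2020).
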